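# Deep, Recurrent and Attention Networks near Gaussian Initialization Have Size-Independent Sample Complexity on All Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider neural networks whose weight matrices stay within a constant Frobenius distance of their initialization. This distance is large enough for the hidden features to change by a constant amount. We prove that, outside an exponentially unlikely set of Gaussian initializations, the fat-shattering dimension of this class at scale $\epsilon$ is at most $(q\Lambda/\epsilon)^C$. Here $q$ is the number of hidden vectors that the network maintains, $\Lambda$ is a product of layerwise Lipschitz bounds, and $C$ is an absolute constant. The bound depends on neither the width nor the input dimension, and its exponent does not grow with the depth. It covers deep ReLU networks as well as architectures with weight sharing, recurrence, normalization and attention. It also holds for inputs chosen after the initialization is revealed. To our knowledge, this is the first size-independent bound at this radius that permits either shared weights or such inputs.

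## 1 Introduction

A basic goal of learning theory is to bound the sample complexity of a neural network by the magnitude of its weights, independently of their number. Such bounds are known when every weight matrix has bounded Frobenius norm (Golowich et al., 2018). A standard random $m\times m$ layer, however, has Frobenius norm of order $\sqrt m$ before training begins. This has led many authors to constrain the *distance from initialization* instead (Bartlett et al., 2017; Nagarajan & Kolter, 2019; Daniely & Granot, 2019).

Whether that distance controls the sample complexity of deep networks has remained open. Spectrally normalized bounds, once expressed through the Frobenius distance, grow linearly with the width. Nagarajan & Kolter (2019) sought a width-independent bound around a random initialization and obtained one for linear networks. Daniely & Granot (2024) obtained logarithmic dependence on the width for two-layer networks with Lipschitz activations, and asked about deeper networks. Magen & Shamir (2023) removed the width entirely for two-layer networks with smooth activations.

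Randomness of the initialization is usually exploited by linearizing the network, which requires a radius that shrinks with the width. At constant radius one might try to expose the random layers one at a time. That approach needs each layer to be independent of the vectors it multiplies. Independence fails when a matrix is reused, as in a recurrent network. It also fails under the distribution-free definition of sample complexity, where the worst inputs may depend on the initialization.

In this paper we prove a size-independent bound that needs neither linearization nor independence. Our contributions are the following.

- We bound the fat-shattering dimension of the constant-radius ball around a typical Gaussian initialization by $(q\Lambda/\epsilon)^C$. A single event gives uniform convergence for all data distributions.
- The result holds for a general family of architectures that includes multilayer perceptrons, recurrent networks and transformers.
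- We give a compression scheme that approximates the output of a wide network, on most inputs, by a narrow network with *fresh* random weights. It preserves the order of the operator norms, which is why $C$ does not depend on the depth.

The constant $C$ is large, and we do not obtain the rate $\epsilon^{-2}$.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $|v|$ for the Euclidean norm. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The $j$-th row of $Y$ is $Y_j$, and $[Y,Y']$ denotes concatenation of columns. A *Gaussian matrix of variance $\sigma^2$* has independent $N(0,\sigma^2)$ entries. For $\rho\ge2$, $\mathrm{poly}(\rho)$ denotes a quantity bounded by $\rho^C$ for an absolute constant $C$.

## 2 Problem Setting

The state of a network of width $m$ is a matrix $H\in\mathbb R^{m\times q}$. Its columns are hidden vectors, for example one or several per token.

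An input is a pair $\chi=(X,x)$ with $X\in\mathbb R^{m\times q}$, $\|X\|_F\le1$, and $x\in\mathbb R^d$, $|x|\le1$. The parameter is $\theta=(V_1,\dots,V_d,\Delta_1,\dots,\Delta_p)$, where $V_r\in\mathbb R^{m\times q}$ and $\Delta_\nu\in\mathbb R^{m\times m}$ satisfy
$$\sum_r\|V_r\|_F^2\le R^2,\qquad \|\Delta_\nu\|_F\le R .$$
Given an initialization $G=(G_1,\dots,G_p)$, the weights are $W_\nu=G_\nu+\Delta_\nu$. For $l\in[L]$, the network computes
$$H_0=X+\sum_r x_rV_r,\qquad Z_l=\mathbf W_l(H_{l-1}),\qquad H_l=\Phi_l([H_{l-1},Z_l]). \tag{2.1}$$
The output $f(\chi;\theta)$ is the inner product of the first two columns of $H_L$. The maps in (2.1) are fixed by the architecture:

- $\mathbf W_l$ multiplies each column by a prescribed matrix among $W_1,\dots,W_p$. A matrix may be used any number of times. There are $D=Lq$ products in total, so we take $p\le D$.
- $\Phi_l(Y)$ is the matrix with rows $\phi_l(Y_j;Y^\top Y)\in\mathbb R^q$. It acts coordinatewise and may depend on inner products between hidden vectors. It is defined for any number of rows.

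The matrix $X$ can hold the image of a data point under an arbitrary initial embedding, along with any fixed vectors. The matrices $V_r$ describe the update of the embedding. Through a constant coordinate of $x$, they also supply trainable biases and readout vectors.

Let $\mathcal F(G)$ be the class of all functions $f(\cdot;\theta)$. The matrices $G_\nu$ are independent $m\times m$ Gaussian matrices of variance $1/m$.

## 3 The Narrowing Algorithm

Our analysis uses a compression scheme (Algorithm 1). An encoder that knows $\theta$ sends a short message to a decoder that knows $\chi$, and the decoder estimates $f(\chi;\theta)$. Here we assume that $x\in\mathbb R^k$ and that $\Delta_\nu=F_\nu F_\nu'^\top$ with factors in $\mathbb R^{m\times k}$. Section 5 reduces to this case.

**Noisy runs.** Fix $\tau>0$. In a *noisy run*, each product $W_\nu h$ is replaced by
$$\Delta_\nu h+o,\qquad o=G_\nu h+\tau\zeta,$$
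with a fresh $\zeta\sim N(0,I/m)$. We call $h$ a *query* and $o$ its *answer*.

**Records.** A *record* for $(\chi,\theta)$ is a matrix $C$ that contains the following columns in fixed positions: those of $X,V_r,F_\nu,F'_\nu$, and the queries and answers of some earlier noisy runs. Let $U_\nu$ and $O_\nu$ collect the queries and answers belonging to $G_\nu$. For any matrix $C$ with this column layout and any number of rows, define
$$H_0(C,x)=X+\sum_rx_rV_r,\qquad \Delta_\nu(C)=F_\nu F_\nu'^\top,$$
$$M_\nu(C)=O_\nu(U_\nu^\top U_\nu+\tau^2I)^{-1}U_\nu^\top,\qquad J_\nu(C)=(I+U_\nu U_\nu^\top/\tau^2)^{-1/2}. \tag{3.1}$$
The Gaussian posterior of $G_\nu$ given the recorded answers is the law of $M_\nu(C)+\tilde G_\nu J_\nu(C)$, with $\tilde G_\nu$ a fresh Gaussian matrix of variance $1/m$ (Lemma C.1).

**Narrowing.** Suppose that, after a fixed reordering of columns, $C=[A,B]$. The encoder holds $A$ and the decoder holds $(B,x)$. These are independent random objects whose laws are known to both.

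---

**Algorithm 1** Narrowing

1. **Input:** an integer $b\ge2$. Set $N=N_1=b^6$ and $N_2=N_3=N_4=b^4$.
2. Let $w_j=1/m+\mathbb E|A_j|^2+\mathbb E|B_j|^2$, and define
$$\mathcal P=\{j:w_j>b/m\},\quad \mathcal A=\{j:|A_j|^2>bw_j\},\quad \mathcal B=\{j:|B_j|^2>bw_j\}.$$
3. Define distributions on $[m]$ by $\pi^1_j=1/m$, $\pi^2_j\propto w_j$, $\pi^3_j\propto w_j+|A_j|^2$ and $\pi^4_j\propto w_j+|B_j|^2$.
4. For $r\in[4]$, draw $N_r$ indices from $\pi^r$, without replacement for $r=1$ and independently otherwise. Samples 1 and 2 are public. The encoder draws sample 3 and the decoder draws sample 4.
5. A draw $j$ in sample $r$ contributes one row to a matrix $\hat C$. That row is $(N_r\pi^r_j)^{-1/2}$ times
$$\begin{array}{ll}(A_j,B_j)\,\mathbf 1\{j\notin\mathcal P\cup\mathcal A\cup\mathcal B\}&\text{if }r=1,\\ (A_j,B_j)\,\mathbf 1\{j\in\mathcal P\setminus(\mathcal A\cup\mathcal B)\}&\text{if }r=2,\\ (A_j,0)\,\mathbf 1\{j\in\mathcal A\}&\text{if }r=3,\\ (0,B_j)\,\mathbf 1\{j\in\mathcal B\}&\text{if }r=4.\end{array}$$
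6. **Encoder:** for each draw in samples 1–3, send the bit $\mathbf 1\{j\in\mathcal A\}$. Also send the rescaled $A_j$ if $r=1$ and $j\notin\mathcal P\cup\mathcal A$, if $r=2$ and $j\notin\mathcal A$, or if $r=3$ and $j\in\mathcal A$. Round these rows with total Frobenius error at most $1/b$. No index $j$ is sent.
7. **Decoder:** assemble $\hat C$ using the rounded rows. Draw square Gaussian matrices $\hat G_\nu$ of order $N+3b^4$ and variance $1/N$. Return the output $\hat f$ of (2.1), started at $H_0(\hat C,x)$, with weights
$$\hat W_\nu=\Delta_\nu(\hat C)+M_\nu(\hat C)+\hat G_\nu J_\nu(\hat C).$$

---

**Comparison with Existing Compression Schemes.** Arora et al. (2018) and Daniely & Granot (2019) compress the weights or computations of the given network. Algorithm 1 retains only a sample of the rows of finitely many products with $G$, and replaces the rest of $G$ by new randomness.

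## 4 Sample Complexity Analysis

**Definition 4.1.** A class $\mathcal F$ *$\epsilon$-shatters* $\chi_1,\dots,\chi_n$ if there are thresholds $\lambda_i$ such that, for every $y\in\{\pm1\}^n$, some $f\in\mathcal F$ satisfies $y_i(f(\chi_i)-\lambda_i)\ge\epsilon$ for all $i$. The largest such $n$ is $\mathrm{fat}_\epsilon(\mathcal F)$.

**Assumption 4.2.** There is $\kappa\ge1$ such that the following hold for every $l$, every $v\in\mathbb R^{2q}$, every $t\ge0$, and all positive semidefinite $\Gamma,\Gamma'$.

1. $\phi_l(tv;\Gamma)=t\phi_l(v;\Gamma)$ and $|\phi_l(v;\Gamma)|\le\kappa|v|$.
2. $|\phi_l(v;\Gamma)-\phi_l(v;\Gamma')|\le\kappa|v|\,\|\Gamma-\Gamma'\|_F$.
3. $\Phi_l$ is $\kappa$-Lipschitz in the Frobenius norm, for any number of rows.

**Remark 4.3.** Homogeneity is a mild requirement, because $X$ may contain a constant column. Appendix A.1 shows that the model includes ReLU, GELU, SiLU, tanh and sigmoid activations, skip connections, recurrence, layer normalization without trainable gains, and softmax attention. Attention scores have the scaling used in the maximal update parametrization (Yang et al., 2022).

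**Theorem 4.4.** There is an absolute constant $C$ with the following property. Suppose Assumption 4.2 holds, and let
$$\Lambda=\big(3\kappa(R+11)\big)^{L+1}.$$
With probability at least $1-(Lq+2)e^{-m}$ over $G$, for every input dimension $d$ and every $\epsilon\in(0,1]$,
$$\mathrm{fat}_\epsilon(\mathcal F(G))\le(q\Lambda/\epsilon)^C .$$

**Remark 4.5.** Consider ReLU networks $v^\top\sigma(W_L\sigma(\cdots\sigma(W_1x)))$ with $|v|\le R$ and each matrix within Frobenius distance $R$ of its initial value. The initial first layer may be any matrix of spectral norm at most one. Here $q=2$ and $\kappa=O(1)$, so the bound is $(2+R)^{O(L)}\epsilon^{-C}$. The bound obtained from Bartlett et al. (2017) has a factor $m$. Ours is smaller once $m$ exceeds a fixed polynomial in $\Lambda/\epsilon$.

**Remark 4.6.** Some condition on $G$ beyond bounded spectral norm is necessary. With a Walsh–Hadamard initialization and constant $L,q,\kappa,R$, the dimension $\mathrm{fat}_{1/4}$ can be unbounded in $m$. See Appendix A.2.

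The theorem gives uniform convergence, including for distributions that depend on $G$.

**Corollary 4.7.** There is an absolute constant $C'$ such that the following holds on the event of Theorem 4.4. Take any distribution over labeled inputs, and any $[0,1]$-valued loss that is 1-Lipschitz in the prediction. With $n\ge(q\Lambda/\epsilon)^{C'}\log(2/\delta)$ independent examples, with probability at least $1-\delta$, the empirical and population losses of every $f\in\mathcal F(G)$ differ by at most $\epsilon$.

## 5 Proof of Main Result

The proof must overcome three difficulties.

- Both the inputs and the parameters depend on $G$, and the products with $G$ are adaptive. A union bound over a whole shattered set is too costly.
- Hidden vectors may be concentrated on a few coordinates, and naming even one coordinate costs $\log m$ bits.
- The formulas (3.1) are badly conditioned. Losing a power of $1/\tau$ at every layer would make the exponent depend on $L$.

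The lemmas below are proved in Appendix B. Fix $\epsilon\in(0,1]$ and set
$$\omega=R+11,\qquad \rho=q\Lambda/\epsilon,\qquad \tau=\rho^{-10},\qquad k=\lceil\rho^{22}\rceil .$$
Then $\rho>10^3$, $D\le\rho$, $R^2/k\le\tau^2$, and
$$10^3\sqrt q\,\Lambda^3\tau\le\epsilon. \tag{5.1}$$

A *$\delta$-run* for given weights and initial state is a sequence $(H_l,Z_l)$ that satisfies the initial condition and each recursion in (2.1) up to Frobenius error $\delta$.

**Lemma 5.1.** Consider any width, weights of spectral norm at most $\omega$, and an initial state of Frobenius norm at most $\omega$. For $\delta\le1$, every matrix in a $\delta$-run has Frobenius norm at most $\Lambda$, and its output is within $\Lambda^2\delta$ of the exact output. Replacing the weights by $W'_\nu$ with $\|W_\nu'\|_2\le\omega$ changes the exact output by at most $\Lambda^3\max_\nu\|W_\nu-W_\nu'\|_2$.

Next, one input or one parameter can be described with a number of bits linear in $m$.

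**Lemma 5.2.** There are a number $K$ with $\rho\le K\le\mathrm{poly}(\rho)$ and finite sets $\mathcal X,\Theta,\mathcal T$, none depending on $G,d,n$, with the following properties. The sets $\mathcal X$ and $\Theta$ contain at most $e^{mK}$ inputs and parameters of the form used in Section 3, with $\|F_\nu\|_F\le R$ and $\|F'_\nu\|_2\le1$. If $\max_\nu\|G_\nu\|_2\le4$ and $\mathrm{fat}_\epsilon(\mathcal F(G))\ge n$ for some $d$, then there are $\chi_i\in\mathcal X$, $\lambda_i\in\mathcal T$ and $\theta_y\in\Theta$ such that
$$\Pr_{i,y}\big[y_i(f(\chi_i;\theta_y)-\lambda_i)\ge\epsilon/2\big]\ge0.99, \tag{5.2}$$
where $i\in[n]$ and $y\in\{\pm1\}^n$ are independent and uniform.

We call such a family an *$n$-witness* for $G$. Put $a=\lceil10^3K\rho^8\rceil$. A record for a pair in $\mathcal X\times\Theta$ is *regular* if it contains at most $a^2$ runs, all its queries and answers have norm at most $5\Lambda$, and $\|M_\nu(C)\|_2\le6$ for every $\nu$.

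A *surrogate run* for $(C,x)$ is a noisy run in which $G_\nu$ is replaced by $M_\nu(C)+\tilde G_\nu J_\nu(C)$, with fresh $\tilde G_\nu$. Its output is nearly deterministic.

**Lemma 5.3.** If $m\ge\rho^9$, there is a measurable function $\mu(C,x)$ with the following property. For every regular record, with probability at least $1-e^{-m/\rho^8}$, the surrogate output is within $\epsilon/10$ of $\mu(C,x)$ and all its matrices $H_l,Z_l$ have Frobenius norm at most $\Lambda$.

Let $\Omega$ be the set of $G$ with $\max_\nu\|G_\nu\|_2\le4$ that have an $n$-witness. For $G\in\Omega$, select the first witness in a fixed ordering of the finitely many candidates. Consider the following **grid experiment**.

1. Draw $G$ conditioned on $\Omega$. Independently draw uniform indices $i_1,\dots,i_a$ and uniform labelings $y^1,\dots,y^a$.
2. Visit the cells $(s,t)\in[a]^2$ in lexicographic order. In each cell, perform a noisy run on $(\chi_{i_s},\theta_{y^t})$.

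Let $E$ be the $m\times a^2D$ matrix of all noise vectors. Let $C_{st}$ be the record for cell $(s,t)$ that contains all earlier runs, and let $x_i$ be the second component of $\chi_i$.

The grid has $a^2$ runs but involves only $2a$ objects chosen using $G$. Their information about $G$ is too small to bias every run.

**Lemma 5.4.** Suppose $m\ge a^2D$ and $\Pr[\Omega]\ge\epsilon e^{-m}$. Whenever $\|E\|_2\le4$, all records $C_{st}$ are regular. Moreover, there is a fixed cell $(s,t)$ such that, with probability at least $0.99$,
$$\|E\|_2\le4\quad\text{and}\quad|f(\chi_{i_s};\theta_{y^t})-\mu(C_{st},x_{i_s})|\le\epsilon/5 .$$

The last lemma shows that Algorithm 1 estimates $\mu$.

**Lemma 5.5.** There are integers $b,m_0\le\mathrm{poly}(\rho)$ such that the following holds for $m\ge m_0$. Suppose $A$ is independent of $(B,x)$ and $C=[A,B]$ is always regular. Then Algorithm 1 sends at most $\mathrm{poly}(\rho)$ bits, and
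$$\Pr\big[|\hat f-\mu(C,x)|\le\epsilon/5\big]\ge0.98 .$$

**Proof of Theorem 4.4.** We use the standard lower bound for the index problem (see Kremer et al., 1999). Suppose $y_i$ can be guessed with probability $0.9$ from $i$ and an $\ell$-bit function of $y$. Subadditivity of entropy, Fano's inequality and concavity give
$$n-\ell\le \mathrm H(y\mid\text{message})\le n\,h_2(0.1)<n/2,$$
where $h_2$ is the binary entropy in bits. Thus $n<2\ell$. Randomness independent of $(i,y)$ does not help, since it can be fixed.

Increase $m_0$ so that $m_0\ge a^2D$. Let $\ell\le\mathrm{poly}(\rho)$ be an integer exceeding both $2m_0K$ and the message length in Lemma 5.5. Put $n=2\ell$. We claim that $\Pr[\Omega]<\epsilon e^{-m}$.

If $m<m_0$, the encoder can send $\theta_y\in\Theta$ in $\ell$ bits. Then (5.2) contradicts the index bound, so $\Omega$ is empty.

Now let $m\ge m_0$ and suppose the claim fails. Take the cell $(s,t)$ of Lemma 5.4, and write $i=i_s$ and $y=y^t$. Make $G$, $E$, and all the other indices and labelings public. These variables are independent of $(i,y)$.

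No cell before $(s,t)$ involves both $i$ and $y$. We can therefore split the record as $C_{st}=[A,B]$:

- $A$ consists of the columns of $\theta_y$ and of the runs $(s',t)$ with $s'<s$. Given the public variables, it is a function of $y$.
- $B$ consists of the remaining columns. Given the public variables, $(B,x_i)$ is a function of $i$.

Condition on the public variables. If $\|E\|_2\le4$, the hypotheses of Lemma 5.5 hold. The parties then run Algorithm 1, and the decoder guesses $\mathrm{sign}(\hat f-\lambda_i)$.

By Lemmas 5.4 and 5.5, $|\hat f-f(\chi_i;\theta_y)|\le2\epsilon/5$ with probability at least $0.97$. By (5.2), the guess is correct with probability at least $0.96$. This contradicts $n=2\ell$ and proves the claim.

By (C.1), all $\|G_\nu\|_2\le4$ except with probability $Lqe^{-2m}$. Sum the claim over $\epsilon=1,\frac12,\frac14,\dots$ and apply Lemma 5.2. This gives the theorem at dyadic scales, with total failure probability at most $(Lq+2)e^{-m}$. The other scales follow by monotonicity after increasing $C$. ∎

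## 6 Related Work

**Norm-Based Bounds.** Bartlett et al. (2017) and Neyshabur et al. (2018) proved spectrally normalized bounds. Size-independent bounds for balls centered at zero appear in Golowich et al. (2018), Vardi et al. (2022) and the recent preprint arXiv:2612.08890. For deep networks with arbitrary reference matrices, Daniely & Granot (2019) proved nearly optimal bounds for smooth activations such as the sigmoid and softplus. Magen & Shamir (2023) gave a size-independent bound, exponential in $1/\epsilon$, for deep networks whose first layer has bounded Frobenius norm. They also showed that no size-independent bound holds for a general Lipschitz function on top of a layer with nonzero reference. The low-rank truncation in Lemma 5.2 is standard and is used in their work. Norm-based bounds for recurrent networks and attention (Chen et al., 2020; Edelman et al., 2022) involve the width or $(2,1)$-type norms.

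**Wide Random Networks.** Bounds based on the neural tangent kernel (Jacot et al., 2018; Cao & Gu, 2019) concern radii that vanish as the width grows. Our model is close to the tensor programs of Yang (2019), and its scaling is that of feature learning (Yang & Hu, 2021). Those works describe the limit of one fixed program, whereas we need uniformity over inputs and parameters. Conditioning a Gaussian matrix on earlier products is due to Bolthausen (2014) and Bayati & Montanari (2011). Berthier et al. (2020) use a small perturbation to remove degeneracies in that method.

**Information and Communication.** The connection between VC dimension and one-way communication under product distributions is due to Kremer et al. (1999). Our grid experiment resembles presampling arguments for random oracles with auxiliary input (Unruh, 2007). Sampling coordinates is a form of Maurey's method (Pisier, 1981).

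## 7 Conclusion

We showed that the Frobenius distance from a typical Gaussian initialization controls distribution-free sample complexity at every width. The result allows shared weights and attention, and gives a polynomial rate whose exponent is independent of depth.

The best exponent remains open. Our proof also does not cover non-Gaussian initializations, products of two unbounded activations, or architectures that use both a hidden matrix and its transpose. For transformers of fixed depth the bound is polynomial in the number of tokens, and it would be useful to remove that dependence.

## A Proof of Additional Results in Section 4

### A.1 Verification of Remarks 4.3 and 4.5

**Activations.** A positively homogeneous Lipschitz map that ignores $\Gamma$ satisfies Assumption 4.2. This includes ReLU and fixed linear combinations of columns.

Let $\psi$ be a differentiable activation for which $\psi'(t)$ and $\psi(t)-t\psi'(t)$ are bounded. GELU, SiLU, tanh and the sigmoid have this property. The map $(t,c)\mapsto|c|\psi(t/|c|)$ has bounded partial derivatives for $c\ne0$, so it extends to a homogeneous Lipschitz map on $\mathbb R^2$. With the constant column $c=m^{-1/2}\mathbf 1$, it computes $m^{-1/2}\psi(\sqrt m\,h)$. This is the usual activation applied to coordinates of order one.

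**Operations that use inner products.** Suppose that, for Gram matrices of trace at most $\beta^2$ with $\beta\ge1$, the map $\phi$ is homogeneous and $\kappa_0$-Lipschitz in $v$ and satisfies condition 2 with constant $\kappa_0$. Define
$$\phi'(v;\Gamma)=s\,\phi(v;s^2\Gamma),\qquad s=\min\{1,\beta/\sqrt{\operatorname{tr}\Gamma}\}.$$
Then $\Phi'$ is $\Phi$ composed with projection onto the Frobenius ball of radius $\beta$. On this ball $\Phi$ is $\kappa_0(1+2\beta^2)$-Lipschitz. Both $s$ and $s^2\Gamma$ are $O(\sqrt q)$-Lipschitz in $\Gamma$. Hence $\phi'$ satisfies Assumption 4.2 with $\kappa=O(\kappa_0(\sqrt q+\beta^2))$. The modification does not affect runs that stay in the ball.

Attention forms the columns $\sum_{t'}\mathrm{softmax}_{t'}(\langle \mathsf q_t,\mathsf k_{t'}\rangle)\mathsf v_{t'}$ from query, key and value columns. Layer normalization forms $\bar h/\sqrt{|\bar h|^2+\epsilon_0}$, where $\bar h=h-\langle h,c\rangle c$ and $\epsilon_0>0$ is fixed. Both are linear in each row, with coefficients that are smooth in $\Gamma$, so the construction applies.

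Heads and wider feed-forward layers are represented by several columns and $m\times m$ blocks. In a transformer that normalizes before each block, weights of spectral norm at most $R+4$ keep every state in a ball whose radius is polynomial in $q,L,R$. Thus $\kappa$ is independent of $m$ and $d$.

**ReLU networks.** Let $W_1^0$ be the initial first layer. Use the input $([W_1^0x,0],(x,1)/\sqrt2)$. Parameters of radius $2R$ then produce $H_0=[W_1x,v]$. The rounds apply the layers to the first column and copy the second.

### A.2 Verification of Remark 4.6

Let $m=2^{4n}$ and index the coordinates by $z=(z^1,\dots,z^n)\in(\mathbb F_2^4)^n$. Let $W$ be the orthogonal Walsh–Hadamard matrix, and put $g_+=z_1z_3+z_2z_4$ and $g_-=z_1z_2+z_3z_4$.

The trainable vector for labeling $y$ is $v_y(z)=m^{-1/2}(-1)^{\sum_ig_{y_i}(z^i)}$. Up to constant rescaling, input $i$ supplies $c=m^{-1/2}\mathbf 1$ and $u_i(z)=m^{-1/2}(-1)^{z^i_1z^i_2}$. With coordinatewise absolute values, two rounds compute
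$$\big\langle c,\ \mathrm{abs}\big(W(\mathrm{abs}(v_y+u_i)-c)\big)\big\rangle .$$
The vector multiplied by $W$ is $v_y$ with $z_1^iz_2^i$ added to its phase, so the output factors over the $n$ blocks. The forms $g_+$, $g_-$ and $g_++z_1z_2$ have flat Walsh spectra and contribute a factor $1$. The form $g_-+z_1z_2=z_3z_4$ contributes $1/2$. The output is therefore $1$ if $y_i=1$ and $1/2$ otherwise.

### A.3 Proof of Corollary 4.7

Mendelson & Vershynin (2003, Theorem 1) show that a class bounded by one has, under any probability measure, $L_2$ covering number at scale $t\in(0,1)$ at most $(2/t)^{C_1\mathrm{fat}_{c_1t}}$, for absolute constants $C_1,c_1$.

By Lemma 5.1, this applies to $\mathcal F(G)/\Lambda^2$. On every sample, the loss class therefore has an $\epsilon/8$-cover of logarithmic size $\mathrm{poly}(\rho)$. Its Rademacher complexity is at most $\epsilon/8+\sqrt{\mathrm{poly}(\rho)/n}$. Symmetrization and McDiarmid's inequality give the result. ∎

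## B Proof of Lemmas in Section 5

### B.1 Proof of Lemma 5.1

Let $g=3\kappa\omega$, so that $\Lambda=g^{L+1}$. The exact states $\bar H_l$ satisfy $\|\bar H_l\|_F\le\omega g^l$. The errors $e_l=\|H_l-\bar H_l\|_F$ satisfy $e_0\le\delta$ and
$$e_l\le\kappa(1+\omega)e_{l-1}+(\kappa+1)\delta .$$
Hence $e_l\le g^l\delta$. It follows that $\|H_l\|_F\le(\omega+1)g^l\le\Lambda$ and $\|Z_l\|_F\le\omega(\omega+1)g^{l-1}+1\le\Lambda$. The outputs differ by at most $2\Lambda g^L\delta\le\Lambda^2\delta$.

Let $\gamma=\max_\nu\|W_\nu-W_\nu'\|_2$. The exact run for $W'$ is a $\Lambda\gamma$-run for $W$, which proves the last claim if $\Lambda\gamma\le1$. Otherwise the claim holds because each output has absolute value at most $\Lambda^2/2$. ∎

### B.2 Proof of Lemma 5.2

Let $\mathcal X$ and $\Theta$ be Euclidean $(\tau/\rho)$-nets inside the sets of admissible inputs and factored parameters with input dimension $k$. These sets have dimension at most $m\,\mathrm{poly}(\rho)$ and radius $\mathrm{poly}(\rho)$. The volume bound gives $|\mathcal X|,|\Theta|\le e^{mK}$. Let $\mathcal T$ be a finite $\epsilon/4$-net of $[-\Lambda^2,\Lambda^2]$.

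Suppose $(X_i,x_i)_{i\le n}$ are $\epsilon$-shattered. Let $\Pi$ project onto the top $k$ eigenvectors of $n^{-1}\sum_ix_ix_i^\top$, padding with zero coordinates if $d<k$. The remaining eigenvalues are at most $1/k$. For every parameter,
$$\frac1n\sum_i\Big\|\sum_r((I-\Pi)x_i)_rV_r\Big\|_F^2\le\frac{R^2}{k}\le\tau^2 .$$
Thus, for each $y$, passing to coordinates on the range of $\Pi$ changes $H_0$ by at most $10\tau$ for at least 99% of the indices $i$.

Truncate each $\Delta_\nu$ to its top $k$ singular values. The spectral error is at most $R/\sqrt k\le\tau$, and the result has a factorization of the required form. Finally, round all inputs and parameters to the nets.

For the indices above, $H_0$ has changed by at most $13\tau$, and each weight matrix by at most $2\tau$. By Lemma 5.1 and (5.1), the output has changed by at most $13\Lambda^2\tau+2\Lambda^3\tau\le\epsilon/4$. Rounding the thresholds to $\mathcal T$ gives (5.2). ∎

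### B.3 Proof of Lemma 5.3

Let $\mathrm{proj}$ be the Frobenius projection onto the convex set $\{\|\cdot\|_2\le4\}$. It is 1-Lipschitz. Let $f_0(\tilde G)$ be the exact output with weights
$$\Delta_\nu(C)+M_\nu(C)+\mathrm{proj}(\tilde G_\nu)J_\nu(C),$$
and set $\mu(C,x)=\mathbb Ef_0$. These weights have norm at most $R+10$, so $f_0$ is $\Lambda^3$-Lipschitz by Lemma 5.1. Gaussian concentration gives
$$\Pr[|f_0-\mu|>\epsilon/20]\le2\exp\big(-m\epsilon^2/(800\Lambda^6)\big)\le2e^{-m/\rho^7}.$$

By (C.1), except with probability $(D+1)e^{-2m}$, all $\tilde G_\nu$ and the noise matrix of the run have spectral norm at most 4. The surrogate run is then a $4\tau\sqrt q$-run for the weights above. Its matrices have norm at most $\Lambda$, and by (5.1) its output is within $\epsilon/20$ of $f_0$. For $m\ge\rho^9$, the two failure probabilities sum to at most $e^{-m/\rho^8}$. ∎

### B.4 Proof of Lemma 5.4

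**Regularity.** Suppose $\|E\|_2\le4$. Each noisy run is then a $4\tau\sqrt q$-run for the true weights. Its queries have norm at most $\Lambda$, its answers have norm at most $5\Lambda$, and its output is within $\epsilon/10$ of the true output.

In any record, $O_\nu=G_\nu U_\nu+\tau E_\nu$ for a submatrix $E_\nu$ of $E$. Therefore
$$M_\nu=G_\nu U_\nu(U_\nu^\top U_\nu+\tau^2I)^{-1}U_\nu^\top+E_\nu\,\tau(U_\nu^\top U_\nu+\tau^2I)^{-1}U_\nu^\top .$$
Since $\sigma^2/(\sigma^2+\tau^2)\le1$ and $\tau\sigma/(\sigma^2+\tau^2)\le1/2$, we obtain $\|M_\nu\|_2\le6$.

**Total information.** Let $\mathsf D\in\mathcal X^a\times\Theta^a$ be the list of inputs and parameters in the grid, and let $\mathsf O$ be the list of all answers. For a fixed list $\mathsf d$, define two laws:

- $P_{\mathsf d}$ is the law of $\mathsf O$ in the experiment, given $\mathsf D=\mathsf d$.
- $Q_{\mathsf d}$ is the law of the answers when the grid is run on the fixed list $\mathsf d$ with an *unconditioned* Gaussian $G$.

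For every measurable set $\mathcal S$, dropping the requirements $G\in\Omega$ and $\mathsf D=\mathsf d$ gives
$$\Pr[\mathsf D=\mathsf d,\ \mathsf O\in\mathcal S]\le Q_{\mathsf d}(\mathcal S)/\Pr[\Omega],$$
where $\Pr[\Omega]$ is the unconditioned Gaussian probability. Thus $dP_{\mathsf d}/dQ_{\mathsf d}\le1/(\Pr[\Omega]\Pr[\mathsf D=\mathsf d])$, and
$$\mathbb E\,\mathrm{KL}(P_{\mathsf D}\|Q_{\mathsf D})\le\log\frac1{\Pr[\Omega]}+\log|\mathcal X^a\times\Theta^a|\le m+\log\frac1\epsilon+2amK\le3amK .$$

**One cell.** The chain rule splits this divergence into $a^2$ nonnegative terms. Hence, for some cell $(s,t)$, the expected divergence between the two conditional laws of its answers, given $\mathsf D$ and all earlier answers, is at most $3mK/a$.

The conditioning variables determine $(C_{st},x_{i_s})$. Together with the answers of the cell, they also determine its noisy output. Under $Q_{\mathsf D}$, Lemma C.1(a) shows that the cell is conditionally a surrogate run. If the record is regular, Lemma 5.3 bounds by $e^{-m/\rho^8}$ the conditional $Q_{\mathsf D}$-probability that this output is more than $\epsilon/10$ from $\mu$.

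For any laws $P,Q$ and event $\mathcal S$, data processing gives $P(\mathcal S)\log(1/Q(\mathcal S))\le\mathrm{KL}(P\|Q)+\log2$. Apply this conditionally and average. In the experiment, the probability that the record is regular and the noisy output is more than $\epsilon/10$ from $\mu$ is at most
$$\frac{\rho^8}{m}\Big(\frac{3mK}a+\log2\Big)\le0.004 .$$
Finally, $\Pr[\|E\|_2>4]\le e^{-2m}$ by (C.1). Combining these bounds with the first paragraph proves the lemma. ∎

### B.5 Proof of Lemma 5.5

In this proof, $u\lesssim v$ means $u\le\mathrm{poly}(\rho)\,v$, with a factor that does not depend on $b$. We choose $b$ last and assume $m\ge\max\{N,\rho^9\}$. By regularity, the number of columns of $C$, the norm $\|C\|_F$ and the sum $\sum_jw_j$ are all $\lesssim1$.

**Step 1: the form of the operators.** Each of $\Delta_\nu(C)+M_\nu(C)$ and $I-J_\nu(C)$ can be written as
$$\mathcal K(C)=C\,\Psi(C^\top C)\,C^\top, \tag{B.1}$$
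where $\Psi$ has norm and Lipschitz constant $\lesssim1$ on positive semidefinite matrices.

To see this, note that $I-J_\nu=U_\nu g(U_\nu^\top U_\nu)U_\nu^\top$, where
$$g(\lambda)=\frac{\tau^{-2}}{1+\lambda/\tau^2+\sqrt{1+\lambda/\tau^2}} .$$
Both $g$ and $\lambda\mapsto(\lambda+\tau^2)^{-1}$ are bounded by $\tau^{-2}$ and are $\tau^{-4}$-Lipschitz on $[0,\infty)$. A scalar Lipschitz function has the same Lipschitz constant on symmetric matrices in the Frobenius norm, as one sees by expanding in the two eigenbases. Finally, $U_\nu^\top U_\nu$ is a principal submatrix of $C^\top C$.

**Step 2: the sampling matrix.** Partition $[m]$ into
$$I_1=(\mathcal P\cup\mathcal A\cup\mathcal B)^c,\quad I_2=\mathcal P\setminus(\mathcal A\cup\mathcal B),\quad I_3=\mathcal A\setminus\mathcal B,\quad I_4=\mathcal B\setminus\mathcal A,\quad I_5=\mathcal A\cap\mathcal B .$$
Let $S$ have one row for each draw. For a draw $j$ in sample $r$, this row is $(N_r\pi_j^r)^{-1/2}\mathbf 1\{j\in I_r\}e_j^\top$.

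The definitions give
$$|I_1^c|\lesssim m/b,\qquad |C_j|^2+1/m\lesssim b^2\pi^r_j\quad\text{for }j\in I_r,\ r\le4. \tag{B.2}$$
For the second bound, use $|C_j|^2\le2b^2/m$ on $I_1$, $|C_j|^2\le2bw_j$ on $I_2$, $|B_j|\le|A_j|$ on $I_3$, and $|A_j|\le|B_j|$ on $I_4$.

Markov's inequality gives $\Pr[j\in\mathcal A]\le1/b$ and $\Pr[j\in\mathcal B]\le1/b$. Since $A$ and $B$ are independent,
$$\mathbb E\Big[\sum_{j\in\mathcal A}|B_j|^2+\sum_{j\in\mathcal B}|A_j|^2\Big]\lesssim1/b. \tag{B.3}$$
Before rounding, $\hat C$ and $SC$ differ only in samples 3 and 4. Their expected squared distance equals the left side of (B.3). Including rounding,
$$\mathbb E\|SC-\hat C\|_F\lesssim b^{-1/2}. \tag{B.4}$$

**Step 3: coupling the two widths.** Number the products by $\alpha\in[D]$ in the order of computation. In a surrogate run, the product with column $h_\alpha$ and matrix index $\nu$ is
$$z_\alpha=(\Delta_\nu+M_\nu)h_\alpha+\tilde o_\alpha,\qquad \tilde o_\alpha=\tilde G_\nu u_\alpha+\tau\zeta_\alpha,\qquad u_\alpha=J_\nu h_\alpha .$$
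Let $U$ and $\tilde O$ have columns $u_\alpha$ and $\tilde o_\alpha$. By Lemma C.1(b), $\tilde O=\Xi\,T(U)$ for an $m\times D$ Gaussian matrix $\Xi$ of variance $1/m$. Column $\alpha$ of this formula uses only the first $\alpha$ columns of $\Xi$ and $U$. It therefore generates the surrogate run recursively as a function of $(C,x,\Xi)$.

Condition on $(C,x)$ and all sampled indices. Let $j_1,\dots,j_N$ be the distinct indices of sample 1. Draw the other rows of $\Xi$ independently of the decoder's matrices $\hat G_\nu$. For $\alpha=1,\dots,D$, do the following.

1. Compute $u_\alpha$ from the part of the surrogate run already constructed.
2. Put $\hat o_\alpha=\hat G_\nu Su_\alpha+\tau\hat\zeta_\alpha$, with a fresh $\hat\zeta_\alpha\sim N(0,I/N)$.
3. Determine column $\alpha$ of $\hat\Xi$ from the triangular system $\hat O=\hat\Xi\,T(SU)$.
4. Set $\Xi_{j_r,\alpha}=\sqrt{N/m}\,\hat\Xi_{r,\alpha}$ for $r\in[N]$, and compute $\tilde o_\alpha$.

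By Lemma C.1(b), $\hat\Xi$ is Gaussian of variance $1/N$ and is independent of the rows of $\Xi$ drawn at the start. Hence $\Xi$ is Gaussian of variance $1/m$. This holds for every value of the conditioning variables, so $\Xi$ is independent of them. We have thus coupled Algorithm 1 with a surrogate run.

The matrices $S\Xi$ and $\hat\Xi$ agree on the rows of sample 1 whose indices lie in $I_1$. On the other rows, their expected squared norms given $C$ are at most $D|I_1^c|/m$ and $D(|I_1^c|/m+3b^4/N)$, respectively. Therefore
$$\mathbb E\|S\Xi-\hat\Xi\|_F\lesssim b^{-1/2}. \tag{B.5}$$

**Step 4: sampling preserves inner products.** Let $\mathcal E$ be the event of Lemma 5.3, which is determined by $(C,x,\Xi)$. Let $Y$ be the concatenation of $C$, $U$, and all $H_l,Z_l$ of the surrogate run. We claim that on $\mathcal E$,
$$|Y_j|\lesssim|C_j|+|\Xi_j|\qquad\text{for every }j. \tag{B.6}$$

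On $\mathcal E$ we have $|u_\alpha|\le|h_\alpha|\le\Lambda$ and $\|T(U)\|_2\lesssim1$. By (B.1), every column of $H_0$ and of every $Z_l$ is therefore a combination of the columns of $C$ and $\Xi$ with coefficient norm $\lesssim1$. The same holds for $u_\alpha-h_\alpha$. These coefficient bounds do not accumulate over layers. Assumption 4.2 gives $|(H_l)_j|\le\kappa(|(H_{l-1})_j|+|(Z_l)_j|)$. Iterating this costs only a factor $(L+1)\kappa^L\le\Lambda$, which proves (B.6).

Condition on $(C,x,\Xi)$, which fixes $Y$ and leaves the sampling law unchanged. Sample $r$ contributes to $Y^\top S^\top SY$ an unbiased estimate of $\sum_{j\in I_r}Y_j^\top Y_j$. Its mean squared Frobenius error is at most
$$\frac1{N_r}\sum_{j\in I_r}\frac{|Y_j|^4}{\pi_j^r}.$$
This also holds for $r=1$, since sampling without replacement does not increase the variance.

By (B.6) and Gaussian moments, $\mathbb E_\Xi[|Y_j|^4\mathbf 1_{\mathcal E}]\lesssim(|C_j|^2+1/m)^2$. By (B.2), the expectation of the last display on $\mathcal E$ is $\lesssim b^2/N_r\le b^{-2}$. The omitted rows satisfy $\mathbb E[\mathbf 1_{\mathcal E}\sum_{j\in I_5}|Y_j|^2]\lesssim1/b$, by (B.2), (B.3) and (B.6).

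Together with (B.4) and (B.5), this shows that
$$\eta:=\|Y^\top S^\top SY-Y^\top Y\|_F+\|SC-\hat C\|_F+\|S\Xi-\hat\Xi\|_F$$
satisfies $\mathbb E[\eta\mathbf 1_{\mathcal E}]\lesssim b^{-1/2}$.

The narrow system has at most $2N$ rows. For $b\ge\rho$, Markov's inequality, Lemma 5.3 and (C.1) show that the following hold together with probability at least $0.98$:

- the event $\mathcal E$ occurs;
- $\eta\lesssim b^{-1/2}$;
- the matrices $\hat G_\nu$, $\hat\Xi$ and $[\hat\zeta_1,\dots,\hat\zeta_D]$ have spectral norm at most 4.

We work on this event from now on. In particular, $\|SY\|_F\lesssim1$ and $\|\hat C\|_F\lesssim1$.

**Step 5: the sampled run is an approximate narrow run.** Let $\Gamma=C^\top C$ and $\hat\Gamma=\hat C^\top\hat C$. Then $\|\Gamma-\hat\Gamma\|_F\lesssim\eta$ and $|C^\top h_\alpha-\hat C^\top Sh_\alpha|\lesssim\eta$. Each operator in (B.1) consequently satisfies
$$|S\mathcal K(C)h_\alpha-\mathcal K(\hat C)Sh_\alpha|\lesssim\eta. \tag{B.7}$$
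We also have $\|\mathcal K(C)\|_2=\|\Gamma^{1/2}\Psi(\Gamma)\Gamma^{1/2}\|_2$, and similarly for $\hat C$. Since $\|\Gamma^{1/2}-\hat\Gamma^{1/2}\|_2\le\|\Gamma-\hat\Gamma\|_2^{1/2}$, the two operator norms differ by $\lesssim b^{-1/4}$. Therefore
$$\|\hat W_\nu\|_2\le R+10+\mathrm{poly}(\rho)\,b^{-1/4}. \tag{B.8}$$

Lemma C.2 gives $\|T(U)-T(SU)\|_F\lesssim\eta$. Hence
$$S\tilde O-\hat O=(S\Xi-\hat\Xi)T(U)+\hat\Xi\,(T(U)-T(SU))$$
has Frobenius norm $\lesssim\eta$. Writing $\mathcal K_\nu=\Delta_\nu+M_\nu$, we have
$$Sz_\alpha-\hat W_\nu Sh_\alpha=\big(S\mathcal K_\nu(C)-\mathcal K_\nu(\hat C)S\big)h_\alpha+(S\tilde o_\alpha-\hat o_\alpha)+\hat G_\nu\big(SJ_\nu(C)-J_\nu(\hat C)S\big)h_\alpha+\tau\hat\zeta_\alpha .$$
The first three terms have norm $\lesssim\eta$, by (B.7) and the preceding bound. The last has norm at most $4\tau$.

Each row of $S$ has at most one nonzero entry, which is positive. For $Y'=[H_{l-1},Z_l]$, conditions 1 and 2 of Assumption 4.2 therefore give
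$$\|S\Phi_l(Y')-\Phi_l(SY')\|_F\le\kappa\|SY'\|_F\,\eta\lesssim\eta .$$
Finally, $\|SH_0-H_0(\hat C,x)\|_F\lesssim\eta$.

Choose $b$ to be a sufficiently large absolute power of $\lceil\rho\rceil$. By (B.8), $\|\hat W_\nu\|_2\le\omega$. Since $S$ nearly preserves $\|H_0\|_F\le R+1$, we also have $\|H_0(\hat C,x)\|_F\le\omega$. The bounds above show that $(SH_l,SZ_l)$ is a $5\tau\sqrt q$-run for the decoder's network.

The output of this run is within $\eta$ of the surrogate output. Lemma 5.1, the event $\mathcal E$ and (5.1) now give
$$|\hat f-\mu(C,x)|\le5\tau\sqrt q\,\Lambda^2+\eta+\epsilon/10\le\epsilon/5 .$$

**Step 6: message length.** The encoder sends at most $2N$ flag bits and at most $2N$ rows. Each transmitted row has $\mathrm{poly}(\rho)$ entries and norm $\lesssim b$. The prescribed accuracy needs $O(\log(b\rho))$ bits per entry. Both the message length and $m_0=\lceil\max\{N,\rho^9\}\rceil$ are thus $\mathrm{poly}(\rho)$. ∎

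## C Technical Lemmas Used in Appendix B

We use the following standard bound (Davidson & Szarek, 2001). For an $r_1\times r_2$ Gaussian matrix $G$ of variance $\sigma^2$,
$$\Pr\big[\|G\|_2>\sigma(\sqrt{r_1}+\sqrt{r_2}+t)\big]\le e^{-t^2/2}. \tag{C.1}$$

Fix a finite sequence of matrix indices $\nu_1,\nu_2,\dots$. For a matrix $U$ with columns $u_\alpha$, define the positive definite matrix
$$\Sigma(U)_{\alpha\alpha'}=\langle u_\alpha,u_{\alpha'}\rangle\mathbf 1\{\nu_\alpha=\nu_{\alpha'}\}+\tau^2\mathbf 1\{\alpha=\alpha'\}.$$
Let $T(U)$ be its upper triangular Cholesky factor, so that $T(U)^\top T(U)=\Sigma(U)$.

**Lemma C.1.** Let the matrices $G_\nu$ and vectors $\zeta_\alpha$ have independent $N(0,\sigma^2)$ entries. Let $o_\alpha=G_{\nu_\alpha}u_\alpha+\tau\zeta_\alpha$, where $u_\alpha$ is a measurable function of the earlier answers and of an independent auxiliary variable. Conditionally on that variable:

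(a) Given all answers, the $G_\nu$ are independent, with the laws of $M_\nu+\tilde G_\nu J_\nu$. Here $M_\nu,J_\nu$ are as in (3.1), and $\tilde G_\nu$ is Gaussian of variance $\sigma^2$.

(b) The answer matrix is $O=\Xi\,T(U)$, where $\Xi$ is Gaussian of variance $\sigma^2$.

**Proof.** The likelihood of any initial segment of the answers is proportional to
$$\prod_\alpha\exp\big(-|o_\alpha-G_{\nu_\alpha}u_\alpha|^2/(2\tau^2\sigma^2)\big).$$
The answers determine the queries, so the posterior is the same as for queries fixed in advance. Its rows are independent Gaussians. A row of $G_\nu$ has precision $\sigma^{-2}(I+U_\nu U_\nu^\top/\tau^2)$ and mean equal to the corresponding row of $M_\nu$. This proves (a).

It follows that the law of $o_\alpha$ given the earlier answers is also the same as for fixed queries. For fixed queries, the rows of $O$ are independent $N(0,\sigma^2\Sigma(U))$ vectors. Column $\alpha$ of $OT(U)^{-1}$ is then $N(0,\sigma^2I)$ given the earlier answers. By triangularity, this column depends only on the first $\alpha$ queries and answers. It therefore has the same conditional law for adaptive queries, which proves (b). ∎

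**Lemma C.2.** If $\tau^2I\preceq\Sigma,\Sigma'\preceq\beta I$, their Cholesky factors satisfy
$$\|T-T'\|_F\le\sqrt\beta\,\tau^{-2}\|\Sigma-\Sigma'\|_F .$$

**Proof.** Differentiate the factorization along the segment from $\Sigma$ to $\Sigma'$. The upper triangular matrix $X=\dot TT^{-1}$ satisfies $X+X^\top=T^{-\top}\dot\Sigma T^{-1}$. Hence $\|X\|_F\le\|X+X^\top\|_F\le\tau^{-2}\|\dot\Sigma\|_F$. Since $\dot T=XT$ and $\|T\|_2\le\sqrt\beta$, integrating along the segment proves the bound. ∎
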